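# Evolution on a Shared Sample versus PAC and SQ Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant's model of evolvability is known to be equivalent to learning with correlational statistical queries (CSQ), with or without recombination. That theorem scores each organism on its own independent sample. The model has also been defined with one sample per generation, shared by all competitors, and we show that this changes what can evolve.

On a shared sample, a recombining population evolves exactly the PAC-learnable classes, parities included. With sample size $s$, selection tolerance $t$ and target error $\varepsilon$, the overhead is $\exp(O(st^2/\varepsilon))$, and this exponent is optimal up to a constant. When $st^2$ is large, the evolvable classes are exactly the weakly CSQ-learnable ones.

A single lineage evolves every class learnable with statistical queries (SQ) under all distributions, including conjunctions and halfspaces. It also solves a problem that no efficient SQ algorithm solves, but it is exponentially weaker than a recombining population. All results are unconditional and use deterministic Boolean hypotheses.

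## 1 Introduction

Valiant (2009) proposed studying Darwinian evolution as a restricted kind of learning. An organism computes a Boolean function and produces polynomially many mutants. Each mutant is scored by its agreement with an ideal function on $s$ random examples. Selection keeps one whose score is higher by a tolerance $t$ or, failing that, one whose score is about the same. The organism never sees an example.

The power of this model is usually regarded as understood. Valiant showed that evolvable classes are learnable with statistical queries (Kearns, 1998), so parities cannot evolve. Feldman (2008) sharpened this to an equivalence with CSQ learning, and ruled out decision lists and halfspaces under arbitrary distributions. He later ruled out conjunctions (Feldman, 2011), answering a question of Feldman and Valiant (2008). Kanade (2011) added populations and recombination, which can save generations but stay within CSQ. The equivalence is still quoted as the characterization of evolvability (e.g., Foroughmand-Araabi and Goliaei, 2026).

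These limits are proved with an independent sample for each mutant. But organisms that compete at the same time face the same conditions, and the model has been defined that way too. Kanade, Valiant and Vaughan (2010) score all mutants on a single sample, remarking in a footnote that independent samples would not change their results. Angelino and Kanade (2014) also use a single sample. Both papers quote the statistical query limit.

The simulation behind that limit replaces each score by an independent binomial variable, and shared scores are not independent. Comparing variants of the model by the classes they evolve has been named as one of its main open problems (Feldman, 2009). For this variant we know of no upper bound, other than PAC learning, that is valid for all $s$ and $t$. So we ask:

> **What can evolve when all organisms of a generation face the same sample, and does recombination then make more classes evolvable?**

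Our starting point is a result about gradient descent. Abbe, Kamath, Malach, Sandon and Srebro (2021) compared two ways of answering queries by empirical averages. With a separate sample for each Boolean query, as in the Honest-SQ model (Yang, 2005), the learner is weaker than PAC. With many precise queries on the same mini-batch, the learner can isolate one example and read off its bits. They used this *sample extraction* to simulate PAC learning by SGD. They do not consider evolution, but their two query models correspond to the two ways of scoring a generation.

**Our Contributions.** We characterize the power of recombining populations on a shared sample, and separate it from that of a single lineage.

| | Independent samples (known) | Shared sample (this paper) |
|---|---|---|
| Population, $st^2=O(\varepsilon\log n)$ | within CSQ | equals PAC |
| Population, $st^2\gg\log n$ | equals CSQ | equals weak CSQ |
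| Single lineage | equals CSQ | contains SQ, exponentially weaker than a population |

Parities are therefore evolvable, and we locate the threshold in $st^2$ at which they stop being so. Conjunctions are evolvable by a population under every distribution, however large $s$ is. For a single lineage, the question of Feldman and Valiant has a positive answer under the shared-sample definition. Feldman's theorems remain correct for independent samples. Our results show that they do not transfer.

**Extracting Samples through Selection.** The procedure of Abbe et al. reads exact counts. Selection reveals only whether a label-weighted count passes a threshold, which may be far larger than the contribution of one example. We show that a whole sample can still be extracted, by querying a chain of sets that crosses the threshold.

Several other devices are borrowed. Storing query answers in the genome by means of unequal mutation rates is due to Feldman (2008). Spreading queries over a population and merging the answers by recombination is due to Kanade (2011). Restarting a simulation forever follows Kanade et al. (2010).

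## 2 Evolution and Learning Paradigms

Let $X=\{0,1\}^n$. A target $f:X\to\{\pm1\}$ comes from a class $C$ whose members have descriptions of polynomial length, and inputs come from a distribution $D$. Hypotheses are deterministic Boolean circuits. We write
$$\mathrm{err}(h)=\Pr_D[h\ne f],\qquad \mathrm{Perf}(h)=\mathbb E_D[fh]=1-2\,\mathrm{err}(h).$$
Unless we say otherwise, learning and evolution must be efficient and must succeed for every $D$.

**Scores.** A *genome* consists of a hypothesis and a memory string. Each generation draws one fresh sample $S=(x_1,\dots,x_s)\sim D^s$. Every hypothesis in that generation receives the score $v(h)=\frac1s\sum_i f(x_i)h(x_i)$. The tolerance satisfies $0<t\le1$.

**A single lineage (EV).** A randomized *mutator* maps the current genome to a list of at most $p$ candidates, which includes that genome and may contain repeats. A candidate is *beneficial* if its score exceeds the parent's by at least $t$. It is *deleterious* if its score is lower by at least $t$, and *neutral* otherwise. The survivor is a uniformly random beneficial entry if there is one, and otherwise a uniformly random neutral entry.

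This is the model of Kanade et al. (2010), with mutation rates expressed by repetition. As in their main construction, the set of legal genomes may depend on $\varepsilon$.

**A recombining population (REV).** We use the following model, patterned on Kanade (2011). There are $N$ genomes. Each of the $N$ children independently draws two uniformly random parents, with replacement. A randomized *recombinator* maps the parents to a list of at most $p$ candidates, at least one of which carries the hypothesis of a parent.

A candidate is beneficial if it beats both parents by at least $t$, deleterious if it loses to both by at least $t$, and neutral otherwise. The child is selected as above. Our constructions use only two features of this rule: it is Valiant's rule when the parents have the same hypothesis, and inheriting a parent's hypothesis is never deleterious.

**Evolving a class.** A method *$(\varepsilon,\delta)$-evolves* $C$ if, for all $f\in C$ and $D$, with probability at least $1-\delta$ every genome in generation $T$ has error at most $\varepsilon$. It starts from copies of a fixed genome unless stated otherwise. Its *size* bounds $N$, $T$, $p$, the genome length and the running time of the mutator or recombinator. The classes EV and REV require the size, $s$ and $1/t$ to be polynomial in $n,1/\varepsilon,1/\delta$.

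**SQ, CSQ and weak CSQ learning.** An SQ learner asks for $\mathbb E_D\,\psi(x,f(x))$ with $\psi$ Boolean, and receives it to within an inverse-polynomial $\tau$. A CSQ learner asks only for correlations $\mathbb E_D[f\phi]$ with $\phi:X\to[-1,1]$. A weak learner need only reach error $\frac12-1/\mathrm{poly}(n)$.

A *$\gamma$-guesser* for $C$ is an efficient sampler of hypotheses $g$, with no access to $f$ or $D$, such that
$$\Pr_g\big[\,|\mathrm{Perf}(g)|\ge\gamma\,\big]\ge\gamma\qquad\text{for all } f\in C \text{ and all } D.$$
Weak CSQ learnability is equivalent to having a guesser with inverse-polynomial $\gamma$ (cf. Feldman, 2008). In one direction, guesses can be tested by queries. In the other, answer every query by $0$, pick one of the queries or the output at random, and round it at a random threshold. Conjunctions have such a guesser, namely a random literal or constant.

We use one further published result.

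**Fact 1 (Schapire, 1990).** *A weakly PAC-learnable class is PAC learnable. If $C$ is PAC learnable, then an efficient randomized algorithm, given $\delta$ and $m$ distinct examples of $f\in C$, outputs with probability at least $1-\delta$ a consistent hypothesis of size $\mathrm{poly}(n,\log m)$.*

## 3 Main Results: REV versus PAC and SQ

The power of a population depends on how the tolerance compares with the sampling fluctuations. We state this in four parts. First, a population can learn anything that is learnable from examples.

**Theorem 1a (PAC to REV).** *Let $C$ be PAC learnable. **For all $s$ and all $t\le\varepsilon/2$**, some population $(\varepsilon,\delta)$-evolves $C$ with size $\mathrm{poly}(n,s,1/\varepsilon,1/\delta,e^{st^2/\varepsilon})$.*

The converse holds because examples suffice to run the process.

**Theorem 1b (REV to PAC).** ***For all $s$ and $t$**, a population that $(\varepsilon,\delta)$-evolves $C$ gives a PAC learner with the same guarantee. It uses $sT$ examples, and time polynomial in $n$, $s$ and the size.*

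A coarse tolerance limits what can evolve. Let $K=NT(p+2)$, which bounds the number of scores computed.

**Theorem 1c (REV to weak CSQ).**

1. *If **$st^2\ge32\ln(8K)$** and a population of polynomial size $(\frac14,\frac14)$-evolves $C$, then $C$ has a guesser with $\gamma=\min\{t/4,\,1/(2K)\}$.*
2. *If $t\le\varepsilon\le\frac1{16}$ and a population $(\varepsilon,\frac12)$-evolves the parities, then*
$$K\left(3e^{-st^2/(134\varepsilon)}+256\,\varepsilon^2t^{-2}2^{-n}\right)\ge\tfrac12 .$$

Finally, a guesser is enough for any sample size.

**Theorem 1d (weak CSQ to REV).** *Let $C$ have a $\gamma$-guesser with $\gamma\ge1/\mathrm{poly}(n)$. **For all $s$ and all $t\le\gamma\varepsilon/2$**, some population $(\varepsilon,\delta)$-evolves $C$ with size $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$.*

**Corollary 1.**

1. *$\mathrm{REV}=\mathrm{PAC}$.*
2. *The classes evolvable by populations with $st^2\ge32\ln(8K)$ are exactly the weakly CSQ-learnable classes.*
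3. *Let $s$, $1/t$ and $1/\varepsilon$ be polynomial in $n$, with $2t\le\varepsilon\le\frac1{16}$. Parities are evolvable with polynomial size if and only if $st^2=O(\varepsilon\log n)$.*

For part 2, the condition can be met in Theorem 1d by increasing $s$, since $K$ is polynomial in $s$. In that regime selection acts as a boosting algorithm. With independent samples it cannot, because conjunctions are weakly but not strongly CSQ learnable (Feldman, 2011).

**Proof Outline.** Section 4 introduces sign queries, which describe what selection reveals about one sample, and shows that they simulate PAC learning. Section 5 shows that a population can execute any sign-query algorithm. Together these give Theorems 1a and 1d. Theorem 1c is proved in Appendix B.3, by coupling evolution with a process that ignores the target.

## 4 The Sign Query Model

For a sample $S$ and a set $A\subseteq X$, put $k=\lceil st/2\rceil$ and
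$$G(A)=\sum_{i:\,x_i\in A}f(x_i),\qquad 
\sigma(A)=\begin{cases}+1&G(A)\ge k,\\-1&G(A)\le-k,\\0&\text{otherwise.}\end{cases}$$
Let $h_A$ be $+1$ on $A$ and $-1$ elsewhere. Then $v(h_A)-v(h_\emptyset)=2G(A)/s$. So $\sigma(A)$ says whether $h_A$ is a beneficial, neutral or deleterious mutant of $h_\emptyset$.

A *sign-query algorithm* runs for $R$ rounds. In each round it submits $P$ sets, given as circuits, and receives their values of $\sigma$ on one fresh sample.

One example usually has no effect on $\sigma$. But if $\sigma(W)\ne0$, a chain of sets growing from $\emptyset$ to $W$ must cross a threshold, and at the crossing single examples matter. A similar device is used in threshold group testing (Damaschke, 2006). The sample is gone before we learn where the crossing was, so we query every position at once.

> **Algorithm 1: Extract$(W,H)$**
>
> **Input:** a set $W\subseteq X$ and a hash function $H:X\to\{1,\dots,L\}$.
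>
> 1. For $0\le l\le L$, $1\le b\le L$ and $1\le j\le n$, define
> $W_l=\{x\in W:H(x)\le l\}$, $\;B_b=H^{-1}(b)$, $\;B_{b,j}=\{x\in B_b:x_j=1\}$.
> 2. In one round, query all the sets $W_l$, $\;W_l\triangle B_b$ and $W_l\triangle B_{b,j}$.
> 3. For each $(l,b)$ with $\sigma(W_l\triangle B_b)\ne\sigma(W_l)$, output an example $(x,y)$ as follows.
>    - Set $x_j=1$ exactly when $\sigma(W_l\triangle B_{b,j})\ne\sigma(W_l)$.
>    - Let $y$ be the sign of $\sigma(W_l\triangle B_b)-\sigma(W_l)$, negated if $x\in W_l$.

**Lemma 1 (Extraction).** *Suppose $H$ is injective on the distinct points of $S$. Then every output is $(x,f(x))$ for some $x$ in $S$. If also $\sigma(W)\ne0$, then either every point of $S$ is output, or some point of $W$ that occurs at least twice in $S$ is output.*

*Proof.* A bucket $B_b$ contains at most one distinct point $x$ of $S$, say with multiplicity $m$. Toggling $B_b$ changes $G(W_l)$ by $mf(x)$ if $x\notin W_l$, and by $-mf(x)$ if $x\in W_l$. Toggling $B_{b,j}$ has the same effect if $x_j=1$ and no effect otherwise. Since $\sigma$ is nondecreasing in $G$, the first claim follows.

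By symmetry assume $G(W)\ge k$. Let $l$ be least with $G(W_l)\ge k$. Then $l\ge1$, and $B_l$ contains a sample point $x^*\in W$. The sets $W_{l-1}\triangle B_l$ and $W_l$ contain the same sample points, so the pair $(l-1,l)$ outputs $x^*$.

Suppose $x^*$ occurs only once. Then $G(W_{l-1})=k-1$ and $G(W_l)=k$. Any other sample point lies in a bucket $B_b$ with $b\ne l$, and belongs to both or neither of $W_{l-1}$ and $W_l$. Toggling $B_b$ therefore changes both sums by the same nonzero integer. An increase changes $\sigma(W_{l-1})$, and a decrease changes $\sigma(W_l)$. Either way the point is output. ∎

It remains to find $W$. A *$\beta$-lever* for $C$ is an efficient sampler of hypotheses $g$ with the following property. For every $f\in C$ and every list $x_1,\dots,x_u$ with $\varepsilon s/2\le u\le s$, repeats allowed,
$$\Pr_g\Big[\,\Big|\sum_{i\le u}f(x_i)g(x_i)\Big|\ge st\Big]\ge\beta .$$

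**Lemma 2 (Levers).** *If $t\le\varepsilon/2$, an $s$-wise independent uniform random function is a $\beta$-lever for every class, with $\beta=\frac14e^{-6-72st^2/\varepsilon}$. If $t\le\gamma\varepsilon/2$, a $\gamma$-guesser is a $\gamma$-lever.*

**Lemma 3 (PAC to sign queries).** *If $C$ is PAC learnable and has a $\beta$-lever, then a sign-query algorithm learns $C$ to error $\varepsilon$ with probability at least $1-\delta$, in time $\mathrm{poly}(n,s,1/\varepsilon,1/\delta,1/\beta)$.*

*Proof Sketch.* Keep the set $M$ of examples found so far, and use the lever to choose $W$ outside $M$. A successful round extracts either the whole sample or a new point of large probability, and there are few such points. We do not recover multiplicities, so we finish with the consistent learner of Fact 1. Appendix A proves Lemmas 2 and 3.

## 5 Simulating Sign Queries with Evolution

**Lemma 4 (Sign queries to REV).** *Suppose a sign-query algorithm learns $C$ to error $\varepsilon$ with probability at least $1-\delta/2$. Then a population with the same $s$ and $t$ $(\varepsilon,\delta)$-evolves $C$. Its size is polynomial in $1/\delta$ and in the running time of the algorithm.*

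*Proof Sketch.* All individuals carry $h_\emptyset$ between rounds. In one generation, each child tests a randomly chosen query of the current round. The sample is shared, so all the answers concern the same sample. Recombination then spreads the answers, and $h_\emptyset$, to everyone. Appendices B.1 and B.2 give the proof.

Theorem 1a follows from Lemmas 3 and 4 and the first part of Lemma 2. For Theorem 1d, testing guesses on examples gives a weak PAC learner, so $C$ is PAC learnable by Fact 1. Now use the second part of Lemma 2.

## 6 A Single Lineage: EV versus PAC and SQ

A lineage learns only which of its $p$ candidates survived. This still takes it beyond CSQ. The three theorems below are proved in Appendix C.

**Theorem 2a (SQ to EV).** *Let $C$ be SQ learnable. **For all $s$ and all $t\le2/s$**, a lineage of size $\mathrm{poly}(n,s,1/\varepsilon,1/\delta)$ $(\varepsilon,\delta)$-evolves $C$ from every starting genome. The same guarantee holds at each later generation.*

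This covers conjunctions and decision lists (Kearns, 1998), and halfspaces (Blum et al., 1998; Dunagan and Vempala, 2008). None of these classes is evolvable under all distributions with independent samples.

*Proof Sketch.* Change the hypothesis on a small random set. A correlation reveals only the difference between the mass that the change corrects and the mass that it spoils. On a shared sample, the probabilities of being beneficial and of being deleterious reveal the two masses separately.

Valiant's SQ upper bound fails as well. Queries on several examples at once are known to be stronger than ordinary statistical queries (Feldman and Ghazi, 2017). We show that the very restricted ones made by selection already are.

**Theorem 2b (EV beyond SQ).** *There is a family of pairs $(f,D)$ that a lineage with $s=2$ and any $t\le1$ evolves to zero error, with probability $1-\delta$ and size $\mathrm{poly}(n,1/\delta)$. Any SQ algorithm that reaches error $\frac14$ on this family with probability $\frac23$, using $Q$ queries of tolerance $\tau\le\frac18$, has $(Q+1)/\tau^2\ge n^{\Omega(\log n/\log\log n)}$.*

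Nevertheless, a lineage cannot simulate PAC learning.

**Theorem 2c (EV below PAC).** *Let $D$ be uniform.*

1. *For every $s$ there is a class $C_s$, PAC learnable in time $\mathrm{poly}(n,s)$, with the following property. For every lineage with sample size $s$, any tolerance and a computationally unbounded mutator, there is $f\in C_s$ for which the final hypothesis satisfies*
$$\mathbb E\,\mathrm{Perf}\le4\,Tps\,2^{-n/2}.$$
2. *For large $n$, there is one class of at most $2^{4n}$ functions for which this bound holds for all $s$.*

**Corollary 2.** *For every polynomial $s$ and every $t\le\min\{2/s,\varepsilon/2\}$, a recombining population evolves $C_s$ with polynomial size. A lineage needs $Tp\ge2^{\Omega(n)}$ even to reach error $\frac14$ with probability $\frac9{10}$.*

If computation is unrestricted on both sides, the class in part 2 gives a separation even when the lineage chooses its own polynomial $s$. The proof of Theorem 1a applies to that class, with any consistent member of the class in place of Fact 1. The lower bound also covers populations in which each child has one uniformly random parent, since each ancestral line is then a single lineage.

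## 7 Summary and Discussion

With independent samples, recombination changes the speed of evolution but not its reach. With a shared sample, it extends that reach to all of PAC learning, and $st^2$ determines when this happens.

Our recombinators are elaborate programs, as in other general simulations in this model, and we do not suggest that organisms run them. Our populations need initialization. Our positive results also use the exact comparison of scores that the model prescribes. Suppose instead that an adversary may perturb every score by a large constant times $\sqrt{\log(K/\delta)/s}$. By Hoeffding's inequality, CSQ answers are then valid scores with probability $1-\delta$, and the CSQ limit returns. This parallels the role of precision in Abbe et al. (2021).

The exact power of a single lineage remains open. We do not know whether it can evolve parities, or how far Theorem 2a extends beyond $t\le2/s$. The separation in Theorem 2b uses distributions tied to the target, and we do not know a distribution-free one.

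## A Reductions from PAC to Sign Queries

### A.1 Proof of Lemma 2

For the second claim, apply the guesser to the uniform distribution on the list. With probability at least $\gamma$, the sum has absolute value at least $\gamma u\ge st$.

For the first claim, the sum is distributed as $Z=\sum_xm_x\xi_x$. Here the $\xi_x$ are independent uniform signs, and the multiplicities $m_x\ge1$ add up to $u$. Put $a=st\le u$ and
$$J=\max\{2,\,12a^2/u\}\le2+24st^2/\varepsilon .$$
It suffices to show that $\Pr[Z\ge a]\ge\frac14e^{-3J}$. If $J>u/3$, this follows from $\Pr[Z=u]\ge2^{-u}$.

Otherwise choose $\lambda>0$ with $\mathbb Ee^{\lambda Z}=e^J$. Since $\cosh(m\lambda)\ge(\cosh\lambda)^m$, we have $u\ln\cosh\lambda\le J\le u/3$. This forces $\lambda\le1$, and in that range $\ln\cosh\lambda\ge\lambda^2/3$. Hence $\lambda\le\sqrt{3J/u}$.

The inequality $\cosh2z\le\cosh^4z$ gives $\mathbb Ee^{2\lambda Z}\le e^{4J}$. By the Paley–Zygmund inequality, $e^{\lambda Z}\ge e^J/2$ with probability at least $\frac14e^{-2J}$. On that event,
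$$Z\ge\frac{J-\ln2}{\lambda}\ge\frac J{2\lambda}\ge\sqrt{Ju/12}\ge a .\qquad∎$$

### A.2 Proof of Lemma 3

Start with $M=\emptyset$. In each of $R$ rounds, draw $g$ from the lever and draw a pairwise independent hash function $H$ with range $\{1,\dots,L\}$. On the same sample, run Extract with
$$W^+=\{g=+1\}\setminus M\qquad\text{and}\qquad W^-=\{g=-1\}\setminus M,$$
and add all outputs to $M$. At the end, apply Fact 1 to $M$ with failure probability $\delta/3$.

Let $L$ be a power of two that is at least $\max\{3Rs^2/\delta,\;8s^2/(\varepsilon\beta)\}$. With probability at least $1-\delta/3$, no round has a hash collision between distinct sample points. We may therefore analyze the modified process in which a round with a collision adds nothing. There $M$ consists of at most $Rs$ correct examples.

Put $\lambda=\varepsilon\beta/(8s^2)$, and call $x$ *heavy* if $D(x)\ge\lambda$. Fix a hypothesis $h$ whose error set $E$ has $D(E)>\varepsilon$. Call a round that starts with $M\cap E=\emptyset$ *good* if:

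- (a) at least $\varepsilon s/2$ of the draws lie in $E$;
- (b) $\big|\sum_{i:\,x_i\notin M}f(x_i)g(x_i)\big|\ge st$;
- (c) there is no hash collision;
- (d) every point drawn more than once is heavy.

Condition on the past. The fraction of draws in $E$ lies in $[0,1]$ and has mean above $\varepsilon$, so (a) has probability at least $\varepsilon/2$. Given any sample satisfying (a), event (b) has probability at least $\beta$, because $g$ is independent of the sample. Events (c) and (d) fail with probability at most $s^2/L$ and $s^2\lambda$, and each of these is at most $\varepsilon\beta/8$. So the round is good with probability at least $\varepsilon\beta/4$.

The sum in (b) equals $G(W^+)-G(W^-)$. In a good round, one of these two integers has absolute value at least $st/2$, and hence at least $k$. By Lemma 1, the round adds to $M$ either the whole sample, which meets $E$, or a new heavy point. There are at most $1/\lambda$ heavy points.

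So if $M\cap E=\emptyset$ at the end, at most $1/\lambda$ rounds were good. For $R>8/(\varepsilon\beta\lambda)$, a Chernoff bound shows that this has probability at most $e^{-R\varepsilon\beta/32}$.

The hypothesis from Fact 1 is described by at most $\ell=\mathrm{poly}(n,\log(Rs))$ bits. A polynomial $R$ therefore also satisfies $R\varepsilon\beta/32\ge\ell+1+\ln(3/\delta)$. By a union bound, with probability at least $1-\delta/3$ no hypothesis of that length and of error above $\varepsilon$ is consistent with $M$. ∎

## B REV versus PAC and SQ: Proofs of Lemma 4 and Theorem 1c

### B.1 Pedigrees

Every mating produces a child, so the choices of parents are independent of everything else. We need a crude quantitative form of the identical-ancestors phenomenon of Chang (1999).

**Lemma 5.** *Give each of $N\ge2$ founders an independent uniform color out of $Q$ colors. After $\Lambda=4N\lceil\log_2(N/\eta)\rceil$ generations, the following hold with probability at least $1-\eta-Qe^{-N/(2Q)}$. Each founder is an ancestor of everyone or of no one, and each color belongs to some ancestor of everyone.*

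*Proof.* Let $Z_i$ count the descendants of a set of founders after $i$ generations. If $Z_i=N\alpha$, then $Z_{i+1}\sim\mathrm{Bin}(N,2\alpha-\alpha^2)$.

While $0<Z_i<N$, the expected increase is $N\alpha(1-\alpha)\ge\frac12$. So from any state, the expected time to reach $\{0,N\}$ is at most $2N$. Each block of $4N$ generations thus ends in absorption with probability at least $\frac12$. A union bound over single founders gives the first claim, with failure probability at most $\eta$.

The function $2^{-\alpha}-(1-\alpha+\alpha^2/2)$ is concave and vanishes at $0$ and $1$. Hence
$$\mathbb E\big[2^{-Z_{i+1}}\mid Z_i\big]=(1-\alpha+\alpha^2/2)^N\le2^{-Z_i}.$$
For a color class, this gives $\Pr[Z_\Lambda=0]\le\mathbb E\,2^{-Z_0}=(1-\frac1{2Q})^N$. A union bound over colors finishes the proof. ∎

### B.2 Proof of Lemma 4

Let the algorithm have $R$ rounds of $P$ queries. Set
$$\eta=\frac{\delta}{10(R+2)},\qquad Q=2P+1,\qquad N=\lceil2Q\ln(Q/\eta)\rceil,\qquad w=\lceil N/\eta\rceil .$$
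All genomes start with $h_\emptyset$, and every memory holds a generation counter.

**Merging.** A merging phase lasts $\Lambda$ generations, and each list in it has one candidate. Its memory holds the union of the parents' records. Its hypothesis is $h_\emptyset$ if either parent carries $h_\emptyset$, and is the first parent's hypothesis otherwise. This candidate always survives.

**Common randomness.** In the first generation, each child records a uniform seed for the algorithm and an independent random tag. The tags are long enough to be distinct with probability at least $1-\eta$. A merging phase follows.

By Lemma 5, everyone then holds the same nonempty set of records, and everyone uses the seed with the smallest tag. The tags and the pedigree are independent of the seeds, so this seed is uniform. This stage fails with probability at most $3\eta$.

**One round.** Suppose everyone carries $h_\emptyset$ and knows the seed and the earlier answers. Then everyone computes the same queries $A_1,\dots,A_P$. In the next generation, each child picks one of $Q$ colors uniformly and uses the corresponding list.

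- Color $(j,+)$: one copy of $h_{A_j}$ that records "$\sigma(A_j)=+1$", and $w$ copies of $h_\emptyset$.
- Color $(j,-)$: one copy of $h_\emptyset$ that records "$\sigma(A_j)=-1$", and $w$ copies of $h_{A_j}$.
- Color $0$: one copy of $h_\emptyset$.

If a recorded statement is true, the entry that records it survives with certainty. If it is false, that entry survives with probability at most $1/w$.

Now run a merging phase. Except with probability $3\eta$, no false record was made and the conclusion of Lemma 5 holds. Everyone then holds exactly the true nonzero answers, and reads a missing answer as $0$. Everyone also carries $h_\emptyset$ again, inherited from an ancestor of color $0$.

The population thus follows the sign-query algorithm, run on the samples of these $R$ test generations. If an earlier failure leaves two parents with inconsistent memories, the recombinator copies the first parent.

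**Adopting the output.** Everyone now knows the output $h$. Run $\lceil\log_2(1/\eta)\rceil$ more generations. A child with a parent that carries $h$ inherits $h$. Any other child has the list consisting of $w$ copies of $h$ and one copy of $h_\emptyset$.

If $\mathrm{err}(h_\emptyset)\le\mathrm{err}(h)$, every individual ends with error at most $\mathrm{err}(h)$. Otherwise $s\,(v(h)-v(h_\emptyset))$ is a sum of i.i.d. terms in $\{-2,0,2\}$, in which $2$ is more likely than $-2$. It is therefore nonnegative with probability at least $\frac12$.

With probability at least $1-\eta$, this happens in one of the generations. In the first such generation, every child receives $h$ except with probability $N/w\le\eta$, and $h$ then persists. The simulation fails with total probability at most $3\eta(R+2)\le\delta/2$. ∎

### B.3 Proof of Theorem 1c

Selection depends only on pairwise comparisons of scores with margin $t$. In both parts we define a *reference run*, which uses artificial scores that ignore $f$ and $D$. We give it the same parent choices and coins as the real run. Its hypotheses are independent of the target and of the samples. If the real scores of these hypotheses give the same comparisons as the artificial scores, the two runs coincide.

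**Part 1.** Let all artificial scores be $0$. Let $\mathcal E$ be the event that every hypothesis scored in the reference run has $|\mathrm{Perf}|<t/4$. By Hoeffding's inequality, all of their real scores are within $t/4$ of their performances, except with probability $2Ke^{-st^2/32}\le\frac14$.

When both events hold, all scores lie in $(-t/2,t/2)$ and the runs coincide. The final error then exceeds $\frac38$. The method fails with probability at most $\frac14$, so $\Pr[\mathcal E]\le\frac12$. Hence a uniformly random hypothesis scored in the reference run has $|\mathrm{Perf}|\ge t/4$ with probability at least $1/(2K)$.

**Part 2.** Let $f$ be a uniformly random parity $\chi_\theta$. Let $D$ return $0^n$ with probability $1-4\varepsilon$, and a uniform point otherwise. Use the artificial score $h(0^n)$.

If $s_0$ draws come from the first component, the real score is $h(0^n)s_0/s+\xi(h)$, where $\xi(h)$ is the contribution of the uniform draws. The comparisons agree whenever $s_0\ge s/2$ and all $|\xi(h)|<t/2$. There are three ways for this to fail.

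- In each generation, $\Pr[s_0<s/2]\le e^{-s/8}\le e^{-st^2/(134\varepsilon)}$.
- For each $h$, Parseval's identity gives $\Pr_\theta\big[|\hat h(\theta)|\ge t/(16\varepsilon)\big]\le256\,\varepsilon^2t^{-2}2^{-n}$.
- Otherwise $|\mathbb E\,\xi(h)|=4\varepsilon|\hat h(\theta)|<t/4$. The variable $\xi(h)$ averages $s$ independent terms in $[-1,1]$, each of variance at most $4\varepsilon$. By Bernstein's inequality, it deviates from its mean by $t/4$ with probability at most $2e^{-st^2/(134\varepsilon)}$.

If none of these events occurs, the runs coincide, and every final hypothesis has error at least $2\varepsilon(1-\frac1{16})>\varepsilon$. A union bound gives the claim. ∎

## C EV versus PAC and SQ: Proofs of Theorems 2a to 2c

The lists in C.1 and C.2 always contain an entry that is not deleterious, but they need not contain the parent's genome. To meet the definition, repeat each entry $w$ times and add the parent once. This changes the law of a generation by at most $1/w$ in total variation. We choose a polynomial $w$ much larger than $1/\delta$ times the number of generations analyzed, and ignore this change.

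### C.1 Proof of Theorem 2a

Put $\eta=\delta/10$. Since $t\le2/s$, a candidate is beneficial exactly when it makes fewer mistakes on $S$ than its parent. It is deleterious exactly when it makes more.

**Hypotheses.** A hypothesis consists of at most $s+1$ rules of the form "if $x\in A$, output $b$", followed by a default circuit. The first applicable rule decides. All circuits obey a fixed polynomial size bound.

When there are $s+1$ rules, a *cleanup* generation offers the $s+1$ ways of deleting one rule. Some rule decides no point of $S$, so at least one deletion is neutral. With fewer rules, cleanup only advances a counter. Every probe below is preceded by a cleanup.

**The measure that selection sees.** Let $\pi(x)=1-(1-D(x))^s$ be the probability that $x$ appears in $S$. Then $D(x)\le\pi(x)\le sD(x)$, so $Z=\pi(X)$ lies in $[1,s]$. The distribution $\bar D=\pi/Z$ satisfies $D\le s\bar D$. We will answer statistical queries for $\bar D$.

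**A probe.** Fix a set $A$, a sign $b$ and the current hypothesis $h$. Draw a set $B$ that contains each point with probability $1/L$, pairwise independently. Let $h'$ be $h$ with the new first rule "if $x\in A\cap B$, output $b$". Let $\mathsf g_b$ and $\mathsf l_b$ be the probabilities that $h'$ is beneficial and deleterious. We claim that
$$\Big|\,\mathsf g_b-\tfrac1L\,\pi(A\cap\{h=-b,\ f=b\})\Big|\le\frac{s^2}{L^2},\qquad
\Big|\,\mathsf l_b-\tfrac1L\,\pi(A\cap\{h=-b,\ f=-b\})\Big|\le\frac{s^2}{L^2}.$$

To see this, let $U$ count the distinct sample points in $A\cap B\cap\{h=-b\}$, and let $U^+$ count those with $f=b$. The indicator that $h'$ is beneficial equals $U^+$ when $U\le1$, so it always differs from $U^+$ by at most $U(U-1)$. Moreover $\mathbb E\,U(U-1)\le s^2/L^2$, and $\mathbb E\,U^+$ is the stated main term. The second bound is symmetric.

Offer a list of three entries, of which a fraction $\mu\in\{\frac13,\frac23\}$ are $h'$ and the rest are $h$. The memory records which one survived. The hypothesis $h'$ survives with probability
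$$p_{b,\mu}=\mu+(1-\mu)\,\mathsf g_b-\mu\,\mathsf l_b .$$
Solving these equations gives, for either label $y$,
$$\mathsf g_y+\mathsf l_{-y}=2p_{y,1/3}-p_{y,2/3}+p_{-y,1/3}-2p_{-y,2/3}+1 .$$

Choose $(b,\mu)$ uniformly from the four options. Let $c$ be its coefficient in this identity, and let $I$ indicate that $h'$ survived. Then $Y=L(4cI+1)$ satisfies $|Y|\le9L$ and
$$\big|\,\mathbb E[Y\mid\text{past}]-\pi(A\cap\{f=y\})\,\big|\le2s^2/L .$$
The quantity being estimated does not depend on $h$. So it does not matter that probes and cleanups change $h$.

By Azuma's inequality, a polynomial $L$ and polynomially many probes estimate $\pi(A\cap\{f=y\})$ to within $\tau/10$, with any inverse-polynomial failure probability. For a Boolean query $\psi$,
$$\mathbb E_{\bar D}\,\psi(x,f(x))=\frac1Z\sum_{y=\pm1}\pi\big(\{x:\psi(x,y)=1\}\cap\{f=y\}\big).$$
We estimate $Z$ in the same way. As $Z\ge1$, the resulting ratio is accurate to within $\tau$.

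**An epoch.** Simulate the SQ learner on $\bar D$, with failure probability $\eta$ and target error $\min\{\varepsilon,\eta/s\}/s$. Take enough probes that all answers are valid with probability at least $1-\eta$. The output $g$ then has error at most $\min\{\varepsilon,\eta/s\}$ under $D$.

In the last generation of the epoch, offer $\lceil1/\eta\rceil$ copies of $g$, with no rules, and one copy of the current hypothesis. With probability at least $1-\eta$, the hypothesis $g$ makes no mistake on the sample and so is not deleterious. Pad the epoch to a fixed polynomial length $E$. Whatever hypothesis it starts from, it ends with error at most $\varepsilon$ with probability at least $1-4\eta$.

**Arbitrary starting genomes.** Impose time and size cutoffs on the simulation, and let any step that is impossible in the current genome merely advance the counter. Then every genome finishes its current epoch within $E$ generations.

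After an epoch the lineage *rests*. All of its candidates keep the current hypothesis, and a fraction $\lambda=1/\lceil E/\eta\rceil$ of them start a new epoch with cleared memory. The resulting schedule of restarts is independent of the samples and of the coins used inside epochs.

Let $T=E+\lceil\lambda^{-1}\ln(1/\eta)\rceil$. Except with probability $\eta$, a restart occurs by generation $T$. Except with probability $E\lambda\le\eta$, none occurs in the last $E$ generations. Condition on a schedule with both properties. The last epoch is then complete and began with cleared memory, so it succeeds with probability at least $1-4\eta$.

For any later generation, apply this argument to the preceding $T$ generations. ∎

### C.2 Proof of Theorem 2b

The construction uses the fact that a union of many rare events can depend noticeably on their high-order intersections. Lower bounds for fooling DNFs exploit the same phenomenon (De et al., 2010).

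Let $q$ be a large prime and $d=\lfloor\ln q/\ln\ln q\rfloor$, so that $d!\le q$. An input is $x=(\rho,u_0,u,z)$, where $\rho$ and $u_0$ are bits, $u\in\{0,1\}^q$ and $z\in\mathbb F_q^{q\times q}$. Thus $n=\Theta(q^2\log q)$.

A pair $(f,D)$ is specified by $\theta\in\{0,1\}^q$ and two matrices $c,b\in\mathbb F_q^{q\times q}$, where $c$ has no zero entries. Under $D$, the variables $\rho,u_0,u$ are uniform, and
$$z_{j,a}=c_{j,a}F_j(a)+b_{j,a}\qquad(1\le j\le q,\ a\in\mathbb F_q).$$
Here the $F_j$ are independent uniform polynomials of degree less than $d+\theta_j$. The target is $f(x)=(-1)^{u_0+\langle\theta,u\rangle}$.

**Evolution.** Start from a constant hypothesis. To find $\theta_j$, repeatedly offer $q^4$ copies of the current hypothesis, together with the $q^2$ hypotheses obtained by negating it on one of the sets
$$A_{a,r}=\{\rho=0,\ z_{j,a}=r\}\cup\{\rho=1,\ z_{j,a}\ne r\},\qquad a,r\in\mathbb F_q .$$
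One of these mutants survives whenever some mutant is beneficial, and otherwise with probability at most $q^{-2}$.

The hypothesis always depends on $(\rho,z)$ alone. So each of the two examples is misclassified with probability $\frac12$, independently of the other and of all values of $(\rho,z)$. If both are misclassified, some mutant is beneficial. If neither is, none is.

Suppose $x$ is misclassified and $x'$ is not. A beneficial mutant exists exactly when some $A_{a,r}$ contains $x$ but not $x'$. This depends on $(\rho,\rho')$ as follows.

- For $(1,0)$, it always holds.
- For $(0,0)$ and $(1,1)$, it holds exactly when the rows $z_j$ and $z'_j$ differ.
- For $(0,1)$, it holds exactly when these rows agree in some position.

Write $e=d+\theta_j$, and let $\nu_e$ be the probability that a uniform polynomial of degree less than $e$ has no root in $\mathbb F_q$. Then a beneficial mutant exists with probability
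$$\tfrac34-\tfrac18\nu_e-\tfrac14q^{-e}.$$
By inclusion–exclusion, $\nu_e=\sum_{i=0}^q(-1)^i\binom qi q^{-\min\{i,e\}}$. Therefore
$$|\nu_{d+1}-\nu_d|=\binom{q-1}{d}q^{-d}\Big(1-\frac1q\Big)=\frac{1-o(1)}{d!}\ge\frac1{2q}.$$

The survival probabilities for the two values of $\theta_j$ thus lie in computable intervals separated by $\Omega(1/q)$. Counting survivals over $O(q^2\log(q/\delta))$ generations determines $\theta_j$, except with probability $\delta/(2q)$. After all $q$ bits are found, offer $f$ itself, which is never deleterious.

**SQ lower bound.** Choose $\theta,c,b$ uniformly. Fix a query $\psi$, and let $\psi_0$ be its mean when the input and label are independent and uniform. Put $\psi_\theta(z)=\mathbb E_{\rho,u_0,u}\,\psi(x,f(x))$. Expanding in additive characters, with $\omega=e^{2\pi i/q}$, gives
$$\mathbb E_D\,\psi=\sum_\xi\hat\psi_\theta(\xi)\,\omega^{\langle\xi,b\rangle}\,I_\xi .$$
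Here $I_\xi$ indicates that every row $(c_{j,a}\xi_{j,a})_a$ is orthogonal to all polynomials of degree less than $d+\theta_j$.

For $\xi\ne0$, consider a nonzero row. Any $d$ columns of the Vandermonde matrix with $d$ rows are independent. So orthogonality is impossible if the row has at most $d$ nonzero entries. Otherwise, once $c$ is fixed outside $d$ of those entries, at most one choice of the remaining values works. Hence $\Pr_c[I_\xi=1]\le(q-1)^{-d}$.

Averaging over $b$ removes the cross terms, so Parseval's identity gives
$$\mathbb E_{c,b}\big(\mathbb E_D\psi-\hat\psi_\theta(0)\big)^2\le(q-1)^{-d}.$$
Also, $\hat\psi_\theta(0)-\psi_0$ is the Fourier coefficient at $(1,\theta)$ of a function of $(u_0,u)$ that is bounded by $1$ and does not depend on $\theta$. Its mean square over $\theta$ is at most $2^{-q}\le(q-1)^{-d}$. It follows that
$$\Pr\big[\,|\mathbb E_D\psi-\psi_0|>\tau\,\big]\le4(q-1)^{-d}/\tau^2 .$$

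Answer every query by $\psi_0$, and treat the error of the final hypothesis as one more query, for which $\psi_0=\frac12$. Except with probability $4(Q+1)(q-1)^{-d}/\tau^2$, all answers are valid and the error is at least $\frac38$. Since $(q-1)^d=n^{\Omega(\log n/\log\log n)}$, the theorem follows. ∎

### C.3 Proof of Theorem 2c

Fix a parent hypothesis and a list of candidates. Let $\Psi_j(f)$ be the probability that entry $j$ survives when the target is $f$. Let $\bar\Psi_j$ be its mean over a completely random $f$.

Changing one value of $f$ changes $\Psi_j(f)$ by at most $s2^{-n}$. By the Efron–Stein inequality, its variance is at most $s^22^{-n}$. The function $\Psi_j$ is a polynomial of degree at most $s$ in the values of $f$. Its mean and variance are therefore the same for any $2s$-wise independent uniform $f$. For such an $f$, for all lists and all fixed $h$,
$$\mathbb E_f\big|\Psi_j(f)-\bar\Psi_j\big|\le s2^{-n/2},\qquad\mathbb E_f\,|\mathrm{Perf}(h)|\le2^{-n/2}.\tag{1}$$

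**Part 1.** Identify $X$ with $\mathbb F_{2^n}$. Let $C_s$ consist of the functions $(-1)^{\mathrm{Tr}(F(x))}$, where $F$ is a polynomial of degree less than $2s$. A uniformly random $F$ gives a $2s$-wise independent function. Each member of $C_s$ is a parity of $2sn$ efficiently computable features, so Gaussian elimination learns the class.

Define a reference lineage with the same mutator, in which entry $j$ survives with probability $\bar\Psi_j$. It is independent of $f$. Couple it with the real lineage until they first differ. By (1), and averaging over $f$, they differ with probability at most $\frac12Tps\,2^{-n/2}$.

The reference lineage has expected performance at most $2^{-n/2}$. So the real one has expected performance at most $(Tps+1)2^{-n/2}$ on average over $f$, and hence for some $f$.

**Part 2.** We may assume $p,s\le2^{n/2}$, since the bound is trivial otherwise. The function $\Psi_j$ is determined by at most $p+1$ truth tables and the integers $j$, $s$ and $k$. For large $n$, there are therefore at most $2^{2^{2n}}$ functions of the forms $|\Psi_j(f)-\bar\Psi_j|$ and $|\mathrm{Perf}(h)|$. All of them take values in $[0,1]$.

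Draw $2^{4n}$ independent, completely random targets. By Hoeffding's inequality, the average of any one of these functions over the targets exceeds its expectation by $2^{-n/2}$ with probability at most $\exp(-2^{3n+1})$. By a union bound, some choice of targets satisfies all the inequalities (1), with $2^{-n/2}$ added to each right-hand side.

For that class, the coupling of Part 1 bounds the expected performance by
$$\big(Tp(s+1)+2\big)2^{-n/2}\le4\,Tps\,2^{-n/2}.\qquad∎$$
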